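\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Avg}{Avg}

\title{A Short Proof of Fast Rates for Federated Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{Fast-FedPG}, the algorithm of Zhu, Heath, and Mitra by which $N$ agents with different reward functions learn a common policy while communicating only occasionally. Its guarantees all follow from one theorem on the progress made in a communication round. The original proof of that theorem estimates five error terms and solves a separate recursion for the drift of the local iterates. We give a proof that needs neither step. Two deterministic inequalities show that the cost of drift is cancelled by a negative term that is already present. Taking expectations once then yields the theorem. We recover the fast rate under gradient domination, the stationarity rate, and the linear speedup, for the same algorithm, with no additional assumptions and with explicit constants.
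\end{abstract}

\section{Introduction}
Reinforcement learning (RL) consumes many samples, and federated RL tries to divide this cost among several agents. If the agents have different tasks, their local updates pull in different directions, and the resulting bias can erase the gain from pooling data. Zhu, Heath, and Mitra~\cite{zhu} showed that a corrected policy gradient (PG) method, \texttt{Fast-FedPG}, avoids this bias and retains an $N$-fold speedup. Their proof has the two stages customary in federated optimization. It first bounds the progress of a round in terms of the \emph{drift}, the distance from the local iterates to the server's iterate. It then bounds the drift by a recursion over the local steps. In this paper, \emph{we show that the drift can be cancelled within the first stage, so that the second is unnecessary.}

\textbf{The model.} There are $N$ agents, each with its own Markov decision process (MDP). The MDPs differ only in their rewards, and the objective is the average of the agents' values. Training lasts $T$ rounds, each consisting of $H$ local steps with noisy, truncated gradients. The algorithm and the rates are those of~\cite{zhu}. Our \textbf{contributions} concern the proof.

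$\bullet$ \textbf{No drift recursion.} We compare each local direction with the global gradient and expand the squared difference. This produces a negative multiple of the mean squared length of the local directions. The costs of curvature and drift are smaller multiples of that quantity, up to noise and truncation, so we never have to estimate it (Lemma~\ref{lem:path}).

$\bullet$ \textbf{No MDP machinery.} The link to the ``average MDP'' is derived in~\cite{zhu} from Bellman equations, $Q$-functions, occupancy measures, and the policy gradient theorem. Linearity of expectation suffices (Proposition~\ref{prop:avg}).

$\bullet$ \textbf{Full strength.} Theorems~\ref{thm:one}--\ref{thm:stat} below imply Theorems 1--3 of~\cite{zhu}. They allow every local step-size $\eta\le 1/(3LH)$, double the guaranteed descent term, and have explicit constants. The proofs invoke no outside result beyond textbook inequalities.

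\textbf{Discussion of Related Work.} The correction in \texttt{Fast-FedPG} descends from \texttt{SCAFFOLD}~\cite{scaffold} and \texttt{FedLin}~\cite{fedlin}. Those papers use separate drift lemmas, as do the recent analyses of \texttt{SCAFFOLD} and a variant in~\cite{dai,subspace}. The follow-up~\cite{fedhsa} to~\cite{zhu} treats Markovian noise under a strong monotonicity assumption, which is unavailable here. We know of no earlier simplification of the proof in~\cite{zhu}.

The cancellation device itself is not ours. Keeping the negative square in $-2\iprod{g}{v}=\norm{v-g}^2-\norm{g}^2-\norm{v}^2$ is standard for inexact gradient methods; see, e.g.,~\cite{biased}. Zhou and Cong~\cite{zhoucong}, whose argument is the closest to ours, and Wang and Joshi~\cite{wangjoshi} used it to absorb the drift of local SGD when all agents have the \emph{same} objective. Tovmasyan et al.~\cite{tovmasyan} absorb the disagreement between heterogeneous agents into negative terms for convex objectives; their nonconvex result concerns a variant in which one agent takes the local steps. What we add is a splitting of the corrected update under which the device works with arbitrary heterogeneity, noisy corrections, and truncation bias, on every sample path.

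\section{Problem Formulation}
We recall the setting of~\cite{zhu} and keep its notation.

\noindent\textbf{RL setting.} Agent $i\in[N]$ faces the MDP $\mc M_i=(\mc S,\mc A,R_i,\mc P,\gamma)$. The finite state and action spaces $\mc S,\mc A$, the transition kernel $\mc P$, the discount factor $\gamma\in[0,1)$, and the initial distribution $\rho$ are common to all agents. The function $R_i:\mc S\times\mc A\to[0,1]$ is read as a regret, so smaller values are better. For a differentiable family of policies $\{\pi_\theta:\theta\in\R^d\}$, set
\[
J_i(\theta)=\E\Big[\sum_{k=0}^\infty\gamma^kR_i(s_k,a_k)\ \Big|\ s_0\sim\rho,\ \pi_\theta\Big].
\]

\noindent\textbf{Policy gradient estimates.} From one roll-out of $\pi_\theta$ of length $K$, agent $i$ forms
\[
\hat\nabla_KJ_i(\theta)=\Big(\sum_{k=0}^{K-1}\gamma^kR_i(s_k,a_k)\Big)\sum_{k=0}^{K-1}\nabla_\theta\log\pi_\theta(a_k|s_k).
\]
The mean of this estimate is the truncated gradient $\nabla_KJ_i(\theta)$. We write $\hat\nabla_KJ$ and $\nabla_KJ$ for the averages of $\hat\nabla_KJ_i$ and $\nabla_KJ_i$ over the agents.

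\noindent\textbf{Goal.} The agents wish to minimize $J=\frac1N\sum_{i=1}^NJ_i$. We put $J^*=\inf_\theta J(\theta)$, which equals $J(\theta^*)$ whenever a minimizer $\theta^*$ exists.

\section{The \texttt{Fast-FedPG} Algorithm}
The algorithm starts from a fixed $\bar\theta^{(0)}\in\R^d$. Round $t$ has two parts.

\textbf{Corrected local steps.} Each agent samples and stores $\hat\nabla_KJ_i(\bar\theta^{(t)})$, and receives the average $\hat\nabla_KJ(\bar\theta^{(t)})$ of these stored vectors from the server. Starting at $\theta^{(t)}_{i,0}=\bar\theta^{(t)}$, it computes, for $\ell=0,\dots,H-1$,
\begin{equation}\label{eq:local}
\theta^{(t)}_{i,\ell+1}=\theta^{(t)}_{i,\ell}-\eta\Big(\hat\nabla_KJ_i(\theta^{(t)}_{i,\ell})-\hat\nabla_KJ_i(\bar\theta^{(t)})+\hat\nabla_KJ(\bar\theta^{(t)})\Big).
\end{equation}
The first estimate in the parentheses comes from a new roll-out, while the other two stay fixed during the round. (Our proof is unchanged if step $\ell=0$ reuses the stored estimate.)

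\textbf{Aggregation.} With a global step-size $\alpha_g$, the server sets
\begin{equation}\label{eq:server}
\bar\theta^{(t+1)}=\bar\theta^{(t)}+\frac{\alpha_g}{N}\sum_{i=1}^N\big(\theta^{(t)}_{i,H}-\bar\theta^{(t)}\big).
\end{equation}
As in the theorems of~\cite{zhu}, we take $\alpha_g=1$, so that the effective step-size of a round is $\alpha=\eta H$.

\section{Main Results}
\subsection{The average MDP}
The fast rate assumes gradient domination for the MDP $(\mc S,\mc A,\bar R,\mc P,\gamma)$ with $\bar R=\frac1N\sum_iR_i$. Let $\bar J(\theta)$ be the value of $\pi_\theta$ in this MDP. The following identity transfers that assumption to $J$.

\begin{proposition}\label{prop:avg}
We have $\bar J=J$, and hence $\nabla\bar J=\nabla J$.
\end{proposition}
\begin{proof}
The law of $(s_k,a_k)_{k\ge0}$ depends only on $\rho$, $\mc P$, and $\pi_\theta$. The value is therefore a linear function of the reward.
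\end{proof}

\subsection{Assumptions and convergence guarantees}
We use the five assumptions of~\cite{zhu}. The normalization $L,\sigma,D\ge1$ made there is not needed; any $L>0$ and $\sigma,D\ge0$ will do. The first four assumptions are imposed for all $i\in[N]$ and $\theta,\theta'\in\R^d$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\norm{\nabla J_i(\theta)-\nabla J_i(\theta')}\le L\norm{\theta-\theta'}$.
\end{assumption}
\begin{assumption}[Unbiasedness]\label{as:mean}
$\E[\hat\nabla_KJ_i(\theta)]=\nabla_KJ_i(\theta)$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
$\E\norm{\hat\nabla_KJ_i(\theta)-\nabla_KJ_i(\theta)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Truncation]\label{as:trunc}
$\norm{\nabla_KJ_i(\theta)-\nabla J_i(\theta)}\le D\gamma^K$.
\end{assumption}
\begin{assumption}[Independence]\label{as:ind}
Different agents draw their roll-outs independently.
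\end{assumption}

As in~\cite{zhu}, each roll-out uses fresh randomness. Thus Assumptions~\ref{as:mean} and~\ref{as:var} apply at the current parameter, conditionally on the roll-outs already drawn. All our bounds involve the same error level,
\[
\mc E=\frac{\alpha L\sigma^2}{NH}+14\,\alpha^2L^2\sigma^2+14\,D^2\gamma^{2K}.
\]
The central result is the bound for a single round.

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:smooth}--\ref{as:ind}, if $0<\eta\le1/(3LH)$, then for every $t\ge0$,
\begin{equation}\label{eq:one}
\E\big[J(\bar\theta^{(t+1)})\big]\le\E\big[J(\bar\theta^{(t)})\big]-\frac\alpha2\,\E\norm{\nabla J(\bar\theta^{(t)})}^2+\alpha\mc E.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. We first draw the consequences, by the same standard steps as in~\cite{zhu}.

\begin{theorem}[Fast rates]\label{thm:fast}
In the setting of Theorem~\ref{thm:one}, let $T\ge0$ and $\mu>0$. Assume that
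\begin{equation}\label{eq:dom}
\mu\big(\bar J(\theta)-\inf\bar J\big)\le\norm{\nabla\bar J(\theta)}^2
\end{equation}
holds for all $\theta\in\R^d$, or merely almost surely at $\theta=\bar\theta^{(0)},\dots,\bar\theta^{(T)}$. Then
\begin{equation}\label{eq:fast}
\E\big[J(\bar\theta^{(T)})\big]-J^*\le\Big(1-\frac{\alpha\mu}2\Big)^T\big(J(\bar\theta^{(0)})-J^*\big)+\frac{2\mc E}\mu .
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta_t=\E[J(\bar\theta^{(t)})]-J^*$. By Proposition~\ref{prop:avg}, condition~\eqref{eq:dom} holds with $J$ in place of $\bar J$. Hence~\eqref{eq:one} gives $\delta_{t+1}\le(1-\alpha\mu/2)\delta_t+\alpha\mc E$ for $t<T$. If $\mu\le2L$, then $0<\alpha\mu/2\le1/3$, and iterating gives~\eqref{eq:fast}. The case $\mu>2L$ is degenerate. Indeed, smoothness gives
\begin{equation}\label{eq:selfbound}
J^*\le J\big(\theta-\tfrac1L\nabla J(\theta)\big)\le J(\theta)-\tfrac1{2L}\norm{\nabla J(\theta)}^2,
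\end{equation}
so $\mu\delta_t\le2L\delta_t$ for $t\le T$. Thus $\delta_0=\delta_T=0$, and~\eqref{eq:fast} holds again.
\end{proof}

\noindent\textbf{Discussion.} Theorems 1 and 2 of~\cite{zhu} require $\eta\le1/(4CLH)$ for an unspecified universal $C\ge1$. They have $\alpha/4$ where we have $\alpha/2$, and the same three error terms up to constant factors. They therefore follow from ours with $C=1$.

There is a reason for allowing~\eqref{eq:dom} to hold only at the iterates. Since $J$ is bounded, applying~\eqref{eq:selfbound} to $-J$ gives $\norm{\nabla J(\theta)}^2\le2L(\sup J-J(\theta))$. If~\eqref{eq:dom} holds on all of $\R^d$, as written in~\cite{zhu}, then following a maximizing sequence shows that $J$ is constant. Our proof does not exploit this degeneracy. It uses no upper bound on $J$, and applies to any smooth objectives whose average is bounded below and gradient-dominated at the iterates. We do not verify gradient domination for a particular policy class. Theorems~\ref{thm:one} and~\ref{thm:stat} do not assume it.

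\textbf{Linear speedup.} Write $G=J(\bar\theta^{(0)})-J^*$ and $\lambda=\log(NHT)$, with $NHT>1$. Take
\[
\alpha=\frac{2\lambda}{\mu T},\qquad T\ge\frac L\mu\max\{6\lambda,\,NH\},\qquad \gamma^{2K}\le\frac1{NHT}.
\]
Then $\alpha L\le1/3$ and $\alpha^2L^2\le4\lambda^2L/(\mu NHT)$, and~\eqref{eq:fast} yields the $\tilde O(1/(NHT))$ rate of~\cite{zhu}:
\[
\E\big[J(\bar\theta^{(T)})\big]-J^*\le\frac1{NHT}\Big(G+(4\lambda+112\lambda^2)\frac{L\sigma^2}{\mu^2}+\frac{28D^2}\mu\Big).
\]

Without gradient domination, summing~\eqref{eq:one} over $t<T$ and dividing by $\alpha T/2$ proves the next bound. Proposition~\ref{prop:avg} plays no part here, so the agents' transition kernels may differ.

\begin{theorem}\label{thm:stat}
In the setting of Theorem~\ref{thm:one}, for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla J(\bar\theta^{(t)})}^2\le\frac{2\,\E\big[J(\bar\theta^{(0)})-J(\bar\theta^{(T)})\big]}{\alpha T}+2\mc E.
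\]
\end{theorem}

The right side is nonnegative, and doubling it gives Theorem 3 of~\cite{zhu}. For $\alpha=\frac1{3L}\sqrt{NH/T}$, $T\ge(NH)^3$, and $K$ as above, it is at most $(6LG+4\sigma^2)/\sqrt{NHT}+28D^2/(NHT)$.

\section{Analysis}\label{sec:analysis}
It remains to prove Theorem~\ref{thm:one}. We use two textbook inequalities. The first holds because $J$ is an average of $L$-smooth functions, and the second is Cauchy--Schwarz:
\begin{gather}
J(y)\le J(x)+\iprod{\nabla J(x)}{y-x}+\tfrac L2\norm{y-x}^2,\label{eq:smooth}\\
\norm{x_1+\dots+x_m}^2\le m\big(\norm{x_1}^2+\dots+\norm{x_m}^2\big).\label{eq:cs}
\end{gather}

Fix a round $t$ and drop its superscript. Write $\bar\theta^+=\bar\theta^{(t+1)}$, $g=\nabla J(\bar\theta)$, and $b=D\gamma^K$. Split the direction in~\eqref{eq:local} as $v_{i,\ell}+w_{i,\ell}$, where
\[
v_{i,\ell}=\nabla_KJ_i(\theta_{i,\ell})-\nabla_KJ_i(\bar\theta)+\nabla_KJ(\bar\theta)
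\]
is that direction with the hats erased, and $w_{i,\ell}$ is the remaining sampling noise. Let $\Avg$ denote the average over the $NH$ pairs $(i,\ell)$ with $i\in[N]$ and $0\le\ell<H$, and put
\[
\bar v=\Avg v_{i,\ell},\qquad \bar w=\Avg w_{i,\ell},\qquad V=\Avg\norm{v_{i,\ell}}^2,\qquad W=\Avg\norm{w_{i,\ell}}^2.
\]
The updates~\eqref{eq:local} and~\eqref{eq:server} become
\begin{equation}\label{eq:round}
\theta_{i,\ell}=\bar\theta-\eta\sum_{k<\ell}(v_{i,k}+w_{i,k}),\qquad \bar\theta^+=\bar\theta-\alpha(\bar v+\bar w).
\end{equation}

\noindent\textbf{Sketch of proof.} Expanding $\Avg\norm{v_{i,\ell}-g}^2$ shows that the first-order change $-\alpha\iprod{g}{\bar v}$ contains two negative terms, $-\frac\alpha2\norm g^2$ and $-\frac\alpha2V$. The first is the progress we want. The second pays for the curvature cost $\alpha^2LV$ and the drift cost $\frac32\alpha^3L^2V$. What remains is recorded in the following deterministic lemma.

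\begin{lemma}\label{lem:path}
Under Assumptions~\ref{as:smooth} and~\ref{as:trunc}, if $\alpha L\le1/3$, then on every sample path,
\begin{equation}\label{eq:path}
J(\bar\theta^+)-J(\bar\theta)\le-\frac\alpha2\norm g^2-\alpha\iprod g{\bar w}+\alpha^2L\norm{\bar w}^2+\frac32\alpha^3L^2W+\frac{27}2\alpha b^2.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:cs}, $\norm{\bar v+\bar w}^2\le2V+2\norm{\bar w}^2$. Hence~\eqref{eq:smooth} and~\eqref{eq:round} give
\begin{equation}\label{eq:A}
J(\bar\theta^+)-J(\bar\theta)\le-\alpha\iprod g{\bar v}+\alpha^2LV-\alpha\iprod g{\bar w}+\alpha^2L\norm{\bar w}^2.
\end{equation}
Replacing the three truncated gradients in $v_{i,\ell}-g$ by exact ones changes it by at most $3b$, and leaves $\nabla J_i(\theta_{i,\ell})-\nabla J_i(\bar\theta)$. By smoothness and~\eqref{eq:round},
\[
\norm{v_{i,\ell}-g}\le3b+\eta L\Big\lVert\sum_{k<\ell}v_{i,k}\Big\rVert+\eta L\Big\lVert\sum_{k<\ell}w_{i,k}\Big\rVert .
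\]
By~\eqref{eq:cs}, the square of the right side is at most $27b^2+3\eta^2L^2H\sum_{k<H}(\norm{v_{i,k}}^2+\norm{w_{i,k}}^2)$. Averaging over $(i,\ell)$ and using $\alpha=\eta H$, we get
\begin{equation}\label{eq:B}
V-2\iprod g{\bar v}+\norm g^2=\Avg\norm{v_{i,\ell}-g}^2\le27b^2+3\alpha^2L^2(V+W).
\end{equation}
Use~\eqref{eq:B} to eliminate $-\alpha\iprod g{\bar v}$ from~\eqref{eq:A}. The resulting bound is the right side of~\eqref{eq:path} plus
\[
-\frac\alpha2\big(1-2\alpha L-3\alpha^2L^2\big)V=-\frac\alpha2(1+\alpha L)(1-3\alpha L)V\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We take expectations in~\eqref{eq:path}. All of them are finite: $\nabla_KJ_i$ grows at most linearly and the noise has bounded variance, so by induction the iterates are square-integrable.

Let $h_{i,\ell}=\hat\nabla_KJ_i(\theta_{i,\ell})-\nabla_KJ_i(\theta_{i,\ell})$ be the sampling error at local step $\ell$, and let $z_i$ be the sampling error of agent $i$'s stored estimate. Then
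\[
w_{i,\ell}=h_{i,\ell}-z_i+\frac1N\sum_{j=1}^Nz_j,\qquad\text{so}\qquad\bar w=\Avg h_{i,\ell}.
\]
Each of the three terms of $w_{i,\ell}$ has second moment at most $\sigma^2$, so $\E W\le9\sigma^2$ by~\eqref{eq:cs}. Now order the local roll-outs by $\ell$, and by $i$ within each step. Both $g$ and $\theta_{i,\ell}$ are determined by the history preceding roll-out $(i,\ell)$. By Assumptions~\ref{as:mean} and~\ref{as:ind}, $h_{i,\ell}$ has mean zero given that history. Thus the $NH$ errors $h_{i,\ell}$ are orthogonal in mean square to $g$ and to one another, and
\[
\E\iprod g{\bar w}=0,\qquad \E\norm{\bar w}^2\le\frac{\sigma^2}{NH}.
\]
Substituting these three facts into~\eqref{eq:path}, and using $27/2\le14$, gives~\eqref{eq:one}.
\end{proof}

\section{Conclusion}
We derived the guarantees of \texttt{Fast-FedPG} from the two inequalities~\eqref{eq:A} and~\eqref{eq:B} and the orthogonality of sampling errors. Two features make this possible. First, up to truncation, the correction makes every direction $v_{i,0}$ equal to the same vector $g$, so no measure of heterogeneity enters~\eqref{eq:B}. Second, we square before averaging over agents and steps. Expanding $\norm{\bar v-g}^2$ instead would supply only $-\norm{\bar v}^2$, which need not cover the movement of the individual agents. Expanding $\Avg\norm{v_{i,\ell}-g}^2$ supplies $-V$, which does.

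\begin{thebibliography}{10}

\bibitem{zhu}
Feng Zhu, Robert W. Heath Jr., and Aritra Mitra.
\newblock Towards fast rates for federated and multi-task reinforcement learning.
\newblock {\em arXiv:2409.05291}, 2024.

\bibitem{scaffold}
Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh.
\newblock SCAFFOLD: Stochastic controlled averaging for federated learning.
\newblock In {\em International Conference on Machine Learning}, pages 5132--5143, 2020.

\bibitem{fedlin}
Aritra Mitra, Rayana Jaafar, George J. Pappas, and Hamed Hassani.
\newblock Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients.
\newblock {\em Advances in Neural Information Processing Systems}, 34:14606--14619, 2021.

\bibitem{dai}
Sirong Dai and Ming Yan.
\newblock Federated optimization under averaged strong convexity assumption.
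\newblock {\em arXiv:2611.39302}, 2026.

\bibitem{subspace}
Shuchen Zhu, Zhengyang Huang, Yuqi Xu, and Peijin Li.
\newblock Subspace optimization for efficient federated learning under heterogeneous data.
\newblock {\em arXiv:2604.25467}, 2026.

\bibitem{fedhsa}
Feng Zhu, Robert W. Heath Jr., and Aritra Mitra.
\newblock Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling.
\newblock {\em arXiv:2504.11645}, 2025.

\bibitem{biased}
Ahmad Ajalloeian and Sebastian U. Stich.
\newblock On the convergence of SGD with biased gradients.
\newblock {\em arXiv:2008.00051}, 2020.

\bibitem{zhoucong}
Fan Zhou and Guojing Cong.
\newblock On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization.
\newblock {\em arXiv:1708.01012}, 2017.

\bibitem{wangjoshi}
Jianyu Wang and Gauri Joshi.
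\newblock Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms.
\newblock {\em arXiv:1808.07576}, 2018.

\bibitem{tovmasyan}
Zhirayr Tovmasyan, Slavom\'ir Hanzely, Egor Shulgin, Peter Richt\'arik, and Sebastian U. Stich.
\newblock SCAFFOLD under Hessian similarity: Sharp convergence rates.
\newblock {\em arXiv:2610.35663}, 2026.

\end{thebibliography}

\end{document}
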